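# Attainable Reward Distributions in Finite Discounted Markov Decision Processes: Faces and Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the faces of the compact convex set of distributions of the discounted total reward that are attainable in a Markov decision process with finitely many states and actions. Every finite-dimensional face is shown to be a polytope, and every closed face contains faces of all finite dimensions up to its own. The existence of these faces comes from a tiling theorem. If the range of $k$ Lipschitz expected-utility criteria has interior points, then it is tiled, up to a null set, by one-to-one images of countably many $k$-dimensional faces. Consequently, for a generic continuous utility and almost every level of these $k$ constraints, the optimal distribution is a mixture of $k+1$ deterministic ones and of no fewer. Deterministic policies attain all attainable distributions only when there is just one. Nevertheless, in some infinite-dimensional models they attain a homothetic copy of the whole set, with ratio as close to one as we wish.

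**Keywords:** Markov decision processes, discounted case, reward distribution, faces, deterministic policies, conditional value-at-risk, Brownian motion

## 1 Introduction and Notation

In order to minimize conditional value-at-risk (CVaR) in finite Markov decision processes (MDPs), Yang [15] works with the set $\Phi(\nu)$ of all attainable distributions of the discounted total loss and its subset $\Phi_D(\nu)$ given by deterministic policies. The argument rests on the convexity and compactness of $\Phi(\nu)$ and on the inclusions
$$Ext\,\Phi(\nu)\subset\Phi_D(\nu)\subset\Phi(\nu).$$
We ask what lies between the extreme points and the whole set. Can a face of $\Phi(\nu)$ be curved? Must there be any edges? Can the second inclusion be an equality, so that the noise of the process completely replaces randomization by the controller?

Such questions are well understood for expected additive rewards. The state-action frequencies of a finite model form a polytope [2], and extreme points and faces of occupation measures in general absorbing models are described in [13, 3]. Under $k$ constraints at most $k$ randomizations are needed [6], and none are needed in atomless discounted models [5]. Nonlinear criteria, such as the utility constraints of [10], behave differently. The closest general result known to us is that of Main and Randour [9]. For $d$ payoffs that are integrable under all policies, they show that mixtures of $d+1$ deterministic policies suffice, and that the set of expected payoffs need not be a polytope.

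These results do not determine the faces of $\Phi(\nu)$. Different trajectories may have the same total reward, so $\Phi(\nu)$ is in general a many-to-one affine image of the set of laws of trajectories. Such an image need not inherit any facial structure: already with one state and two actions, every metrizable compact convex set is a continuous affine image of that set of laws. We show that discounting nevertheless forces a polyhedral structure, with no assumption on the transition probabilities, the rewards or the size of the discount factor. In particular, the Carathéodory bound on the number of deterministic policies in a mixture is exact in every finite discounted model.

For one particular model, our tiling theorem reduces to the classical piecewise linearity of the concave majorant of Brownian motion [7, 12]. The general proof borrows Kuhn's device of sampling decisions in advance [8], and the calculus of Jacobians on the graph of a subdifferential [1].

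We consider an MDP $(S,A,q,r)$ with $S$ and $A$ finite, a discount factor $0<\beta<1$ and an initial distribution $\nu$. Let $\Omega_t=(S\times A)^t\times S$ be the set of histories at time $t$. Let $\Pi$ be the class of randomized history-dependent policies, with the topology of pointwise convergence, and $\Pi_D$ the closed subclass of deterministic ones. For the state-action process $(X_t,\Delta_t)$, put
$$\tilde\varphi_\pi=\sum_{t\ge0}\beta^t r(X_t,\Delta_t),\qquad F_\pi(s)=P^\nu_\pi(-\tilde\varphi_\pi\le s),$$
$$\Phi(\nu)=\{F_\pi\mid\pi\in\Pi\},\qquad \Phi_D(\nu)=\{F_\pi\mid\pi\in\Pi_D\},$$
$$\mathrm{CVaR}_\gamma(\tilde\varphi_\pi)=\frac1{1-\gamma}\int_\gamma^1F_\pi^{-1}(p)\,dp\qquad(0<\gamma<1).$$
We write $\Phi,\Phi_D$ when $\nu$ is fixed, and $\Phi(i)$ when the process starts at $i$.

Choose $M>0$ with $|r|\le M$. Let $I=[-M/(1-\beta),M/(1-\beta)]$, with left endpoint $\underline M$ and length $L$. Distribution functions are identified with measures on $I$ and carry the weak topology. For $u\in C(I)$ we write $\langle u,F\rangle=\int u\,dF$, and $\|u\|$ is the supremum norm.

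A *face* of $\Phi$ is a nonempty convex subset $K$ that contains every segment of $\Phi$ whose relative interior it meets. The set $\Phi$ is itself a face. A finite-dimensional face is closed, being the intersection of $\Phi$ with its affine hull. If $K$ is a closed face, so is the set $K[u]$ of maximizers of $\langle u,\cdot\rangle$ over $K$.

The following known facts will be used.

**Proposition 1.1** [15] *The class $\Pi$ is compact, $F_\pi$ and $\mathrm{CVaR}_\gamma(\tilde\varphi_\pi)$ are continuous in $\pi$, and $\Phi$ is convex. In particular, $\Phi$ and $\Phi_D$ are compact.*

**Proposition 1.2** [11, 14] *Let $v$ be a finite convex function on a Euclidean space. Every point $z$ has a unique decomposition $z=x(z)+y(z)$ with $y(z)\in\partial v(x(z))$. The maps $x(\cdot)$ and $y(\cdot)$ are $1$-Lipschitz and are gradients of convex functions. Hence, for almost every $z$, the derivative $D=y'(z)$ exists, is symmetric and satisfies $0\le D\le \mathrm{Id}$.*

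**Proposition 1.3 (Area formula)** [4] *Let $\Theta:\mathbb R^d\to\mathbb R^d$ be Lipschitz. For a Borel set $Z$ and a Borel function $\omega\ge0$,*
$$\int_Z\omega(\Theta(z))\,|\det\Theta'(z)|\,dz=\int\omega(\zeta)\,\#\big(Z\cap\Theta^{-1}(\zeta)\big)\,d\zeta .$$
*In particular, $\det\Theta'=0$ almost everywhere on the preimage of a Borel null set.*

Section 2 treats finite-dimensional faces, and Section 3 proves the tiling theorem. Section 4 gives the consequences for deterministic policies, together with examples showing the limits of the results.

## 2 Localization and Polyhedrality

Late decisions move probability mass only over short distances. The first lemma shows that every closed face inherits this property.

**Lemma 2.1** *Let $K$ be a closed face of $\Phi$ and let $n\ge1$. There are finitely many nonempty compact convex sets $K^\sigma$ with the following properties.*

(i) *$K=\mathrm{conv}\bigcup_\sigma K^\sigma$ and $K\cap\Phi_D\subset\bigcup_\sigma K^\sigma$.*

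(ii) *Each $K^\sigma$ is a finite Minkowski sum $\sum_hK_{\sigma,h}$ of compact convex sets of measures. The members of $K_{\sigma,h}$ have a common total mass and are carried by a common subinterval of $I$ of length $\beta^nL$.*

**Proof:** Let $\sigma$ range over the maps from $\bigcup_{t<n}\Omega_t$ to $A$. Let $\Phi^\sigma$ be the set of distributions of policies that follow $\sigma$ before time $n$. For $h=(i_0,a_0,\dots,i_n)\in\Omega_n$, let $p_\sigma(h)$ be its probability under $\sigma$, and put
$$T_h(s)=-\sum_{t<n}\beta^tr(i_t,a_t)+\beta^ns,\qquad C_{\sigma,h}=\{p_\sigma(h)\,(T_h)_*F\mid F\in\Phi(i_n)\},$$
where $(T_h)_*F$ is the image measure. Then $T_h(I)\subset I$ has length $\beta^nL$. Continuations after different histories can be chosen independently, so $\Phi^\sigma=\sum_hC_{\sigma,h}$.

Given $\pi$, choose $\sigma$ with probability $\prod_{t<n}\prod_{h\in\Omega_t}\pi_t(\sigma(h)|h)$, follow $\sigma$ before time $n$, and follow $\pi$ afterwards. This reproduces $P^\nu_\pi$. Therefore
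$$\Phi=\mathrm{conv}\bigcup_\sigma\Phi^\sigma,\qquad\Phi_D\subset\bigcup_\sigma\Phi^\sigma.\tag{1}$$
Since $K$ is a face, the nonempty sets $K^\sigma=K\cap\Phi^\sigma$ satisfy (i).

The tuples in $\prod_hC_{\sigma,h}$ whose sum lies in $K$ form a closed face $\tilde K$ of this product. Exchanging one coordinate between two members of $\tilde K$ preserves their midpoint, so it gives two members of $\tilde K$. Hence $\tilde K$ is the product of its coordinate projections $K_{\sigma,h}$, which proves (ii). □

By (1), an extreme point of $\Phi$ belongs to some $\Phi^\sigma$ for every $n$. It is therefore a weak limit of members of $\Phi_D$. This recovers the inclusion $Ext\,\Phi\subset\Phi_D$ of [15], which we use freely below.

**Theorem 2.1** *For a closed face $K$ of $\Phi$, the following are equivalent:*

(i) *$K$ is finite-dimensional;*

(ii) *$K\cap\Phi_D$ is finite;*

(iii) *$K$ is a polytope.*

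**Proof:** Assume (i), and let $Y$ be the linear span of $K-K$. It is a finite-dimensional space of signed measures of total mass zero. We claim that, for some $\delta>0$, no nonzero member of $Y$ is carried by an interval of length $\delta$.

Otherwise there are $\mu_j\in Y$ of total variation one, carried by intervals that shrink to a point $s$. A subsequence converges in total variation to some $\mu\in Y$ of total variation one. But $\mu$ is carried by $\{s\}$ and has total mass zero, a contradiction.

Apply Lemma 2.1 with $\beta^nL\le\delta$. We have $K_{\sigma,h}-K_{\sigma,h}\subset Y$, so every $K_{\sigma,h}$ is a single point. Then so is every $K^\sigma$, and (ii) follows.

Since $Ext\,K\subset K\cap\Phi_D$, the Krein–Milman theorem shows that (ii) implies (iii). Clearly (iii) implies (i). □

The whole set $\Phi$ is finite-dimensional only in a rather special situation.

**Corollary 2.1** *The set $\Phi(\nu)$ is finite-dimensional if and only if $\Phi(i)$ is a single point for every state $i$ that can be occupied at time $|S|$.*

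**Proof:** Sufficiency follows from (1) with $n=|S|$. Conversely, a path of length $|S|$ contains a cycle, so its last state can be occupied at arbitrarily late times. If $\Phi$ is finite-dimensional, the preceding proof with $K=\Phi$ shows that all $C_{\sigma,h}$ are single points for large $n$. □

## 3 Tiling and Genericity

Theorem 2.1 does not exclude that an infinite-dimensional $\Phi$ has no finite-dimensional faces other than points. In this section we construct such faces.

Fix a closed face $K$ and Lipschitz functions $f_1,\dots,f_k$ on $I$, with $k\ge1$. Put
$$\mathbf f(F)=(\langle f_1,F\rangle,\dots,\langle f_k,F\rangle),\qquad R=\mathbf f(K).$$
**We assume that $R$ has nonempty interior in $\mathbb R^k$.** For $u\in C(I)$ and $c\in R$, consider the problem
$$\psi_u(c)=\max\{\langle u,F\rangle\mid F\in K,\ \mathbf f(F)=c\}.\tag{2}$$

The function $\psi_u$ is concave. For $\lambda\in\mathbb R^k$ put $\lambda\cdot f=\sum_i\lambda_if_i$ and
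$$R_u(\lambda)=\mathbf f(K[u+\lambda\cdot f]).$$
This is the set of maximizers of $\psi_u(c)+\lambda\cdot c$ over $R$. If $c\in R_u(\lambda)$, we call $\lambda$ a *multiplier* of $c$. The solutions of (2) are then exactly the members of $K[u+\lambda\cdot f]$ with image $c$.

Let $R_\delta$ be the set of $c$ whose closed $\delta$-ball lies in $R$. Every $c\in R_\delta$ has a multiplier, by concavity. Comparing $c$ with $c+\delta\lambda/|\lambda|$ shows that each of its multipliers satisfies
$$|\lambda|\le2\|u\|/\delta.\tag{3}$$

A set $R_u(\lambda)$ of positive volume is called a *cell* of $u$, and $U(u)$ denotes the union of the cells. By compactness of $K$, the relation $c\in R_u(\lambda)$ is closed in $(u,\lambda,c)$. Thus $\mathrm{vol}\,R_u(\lambda)$ is upper semicontinuous. Considering $|\lambda|\le j$ and $\mathrm{vol}\,R_u(\lambda)\ge1/j$ for $j=1,2,\dots$, we see that $\{(u,c)\mid c\in U(u)\}$ is an $F_\sigma$ set.

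We call $u$ *regular* if

(a) $\mathrm{vol}(R\setminus U(u))=0$, and

(b) $\mathbf f$ is one-to-one on $K[u+\lambda\cdot f]$ whenever $R_u(\lambda)$ is a cell.

To obtain (a), we bound a Jacobian on a large finite-dimensional space of utilities and then integrate the bound against a Gaussian measure.

Let $\mathcal H$ be the Hilbert space of absolutely continuous $g$ on $I$ with $g(\underline M)=0$ and $g'\in L^2$. Its inner product is $(g_1,g_2)=\int g_1'g_2'$ and its norm is $|g|$, so that $\|g\|\le\sqrt L\,|g|$. The $f_i$ are linearly independent modulo constants, because $R$ has interior points. An invertible affine change of $(f_1,\dots,f_k)$ does not affect regularity. We therefore assume that $f_1,\dots,f_k$ are orthonormal in $\mathcal H$, and we identify their span $V_0$ with $\mathbb R^k$.

Divide $I$ into consecutive closed intervals $I_1,\dots,I_N$ of equal length, with $N\ge2$. Let $V_j\subset\mathcal H$ be spanned by the functions with derivatives $f_i'1_{I_j}$, $1\le i\le k$. The orthogonal sum $V=V_1\oplus\dots\oplus V_N$ contains $V_0$. Let $\mathsf P$ be the orthogonal projection of $V$ onto $V_0$, and let $\mathsf Q=\mathrm{Id}-\mathsf P$. Put
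$$\tau_j=\sum_{i=1}^k\int_{I_j}(f_i')^2,\qquad\eta_N=\big(3k\max_j\tau_j\big)^{1/2}.$$
Then $\sum_j\tau_j=k$, and $\eta_N\to0$ as $N\to\infty$.

Given an orthonormal basis $e_1,\dots,e_d$ of $V$ and $J\subset\{1,\dots,d\}$, we write $z_J$ for the coordinates of $z$ indexed by $J$. For $|J|=k$, the exterior products $e_J=\bigwedge_{l\in J}e_l$ form an orthonormal basis of $\Lambda^kV$.

**Lemma 3.1** *Let $D$ be a symmetric operator on $V$ with $0\le D\le\mathrm{Id}$. There is a positive semidefinite operator $\Gamma$ on $\Lambda^kV$, of trace at most one, with the following property. For every orthonormal basis and all $k$-sets $J,J'$, the number $|(\Gamma e_J,e_{J'})|$ is the absolute value of the determinant of*
$$z\mapsto\big((z-Dz)_{J^c},\,(Dz)_{J'}\big).\tag{4}$$

**Proof:** Suppose first that all eigenvalues $\alpha_l$ of $D$ are less than one. Put $B=D(\mathrm{Id}-D)^{-1}$ and $\Gamma=\det(\mathrm{Id}-D)\,\Lambda^kB$.

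The substitution $x=z-Dz$ turns (4) into $x\mapsto(x_{J^c},(Bx)_{J'})$. Up to sign, the determinant of this map is the minor of $B$ with rows $J'$ and columns $J$. This proves the identity.

The eigenvalues of $\Gamma$ are $\prod_{l\in J}\alpha_l\prod_{l\notin J}(1-\alpha_l)$ with $|J|=k$. They are nonnegative, and their sum is at most $\prod_l(\alpha_l+1-\alpha_l)=1$.

For general $D$, apply this to $\theta D$ and take a limit point of the resulting operators as $\theta\uparrow1$. □

For $w\in C(I)$, define a convex function on $V$ by
$$v(x)=\max_{F\in K}\langle w+x,F\rangle .$$
Let $\hat F\in V$ represent the functional $x\mapsto\langle x,F\rangle$, so that $|\hat F|\le\sqrt L$ and $\mathsf P\hat F=\mathbf f(F)$. The formula for the subdifferential of a maximum gives
$$\partial v(x)=\{\hat F\mid F\in K[w+x]\},\qquad \mathsf P\,\partial v(\xi+\lambda\cdot f)=R_{w+\xi}(\lambda)\quad(\xi\in\mathsf QV).\tag{5}$$
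With $x(z)$ and $y(z)$ as in Proposition 1.2, define the Lipschitz map
$$\Theta(z)=\mathsf Py(z)+\mathsf Qx(z).$$

**Lemma 3.2** *For every $w\in C(I)$, and for almost every $z$ such that $\dim\mathsf P\,\partial v(x(z))<k$, it holds that $|\det\Theta'(z)|\le\eta_N$.*

**Proof:** We consider only points $z$ at which $D=y'(z)$ is as in Proposition 1.2. There $\Theta'(z)=\mathsf PD+\mathsf Q(\mathrm{Id}-D)$.

*Case 1: $\dim\partial v(x(z))\ge k$.* Let $Y$ be the linear span of $\partial v(x(z))-y(z)$. The map $x(\cdot)$ is constant on the convex set $x(z)+\partial v(x(z))$, which contains $z$. Hence $\mathrm{Id}-D$ vanishes on $Y$. Since $\dim\mathsf PY<k\le\dim Y$, there is a nonzero $\ell\in Y$ with $\mathsf P\ell=0$. Then $\Theta'(z)\ell=0$, and the determinant is zero.

*Case 2: $\dim\partial v(x(z))<k$.* Choose an orthonormal basis of $V$ in which each $e_l$ belongs to one block $V_{b(l)}$. Call two $k$-sets $J,J'$ *separated* if $|b(l)-b(l')|\ge2$ for all $l\in J$ and $l'\in J'$. Let $\Gamma$ be associated with $D$ by Lemma 3.1. We first show that, for almost every $z$ in this case,
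$$(\Gamma e_J,e_{J'})=0\quad\text{whenever $J,J'$ are separated.}\tag{6}$$

Apply Lemma 2.1 with $\beta^nL<L/N$. Then
$$v=\max_\sigma v_\sigma,\qquad v_\sigma(x)=\sum_h\max_{\mu\in K_{\sigma,h}}\langle w+x,\mu\rangle .$$
The measures in $K_{\sigma,h}$ have a common mass and are carried by some $I_j\cup I_{j+1}$. If $b(l)\notin\{j,j+1\}$, then $e_l$ is constant on this set, so $\langle e_l,\mu\rangle$ does not depend on $\mu\in K_{\sigma,h}$. Each summand of $v_\sigma$ is therefore a linear function plus a convex function of two adjacent blocks. For separated $J,J'$, two adjacent blocks cannot meet both sets. Thus we can write
$$v_\sigma(x)=g_\sigma(x_{J^c})+\tilde g_\sigma(x_{J'^c})$$
with finite convex functions $g_\sigma$ and $\tilde g_\sigma$.

For almost every value of $x_{J^c}$, all the $g_\sigma$ are differentiable. Let $\zeta_\sigma(x_{J^c})\in\mathbb R^{J'}$ be the vector of partial derivatives of $g_\sigma$ in the coordinates $J'\subset J^c$. Every subgradient of $v_\sigma$ at $x$ has $J'$-part $\zeta_\sigma(x_{J^c})$, whatever the value of $x_J$.

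Now $\partial v(x)$ is the convex hull of the sets $\partial v_\sigma(x)$ with $v_\sigma(x)=v(x)$. Its projection to $\mathbb R^{J'}$ is therefore the convex hull of some of the points $\zeta_\sigma(x_{J^c})$. If $\dim\partial v(x)<k$, Carathéodory's theorem shows that each point of this projection is a convex combination of at most $k$ of them. For fixed $x_{J^c}$, all such combinations lie in a finite union of simplices of dimension less than $k$, which is a null set in $\mathbb R^{J'}$.

By Fubini's theorem, the Lipschitz map $z\mapsto(x(z)_{J^c},y(z)_{J'})$ thus sends all points of Case 2 into a Borel null set. Its derivative is the map (4). Proposition 1.3 and Lemma 3.1 now give (6).

Write $f_\wedge=f_1\wedge\dots\wedge f_k=\sum_J\kappa_Je_J$. Lemma 3.1, applied to a basis beginning with $f_1,\dots,f_k$, gives $|\det\Theta'(z)|=(\Gamma f_\wedge,f_\wedge)$. The Hilbert–Schmidt norm of $\Gamma$ is at most its trace, hence at most one. By (6) and the Cauchy–Schwarz inequality,
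$$|\det\Theta'(z)|^2\le\sum_{J,J'\text{ not separated}}\kappa_J^2\kappa_{J'}^2.\tag{7}$$

Fix $l$ and let $a=((f_i,e_l))_{i\le k}$. The Cauchy–Binet formula gives $\sum_J\kappa_J^2=1$ and $\sum_{J\not\ni l}\kappa_J^2=\det(\mathrm{Id}-aa^{\mathsf T})=1-|a|^2$. Hence
$$\sum_{l:\,b(l)=j}\ \sum_{J\ni l}\kappa_J^2=\sum_{l:\,b(l)=j}\ \sum_i(f_i,e_l)^2=\tau_j .$$
So the right side of (7) is at most $\sum_{|j-j'|\le1}\tau_j\tau_{j'}\le\eta_N^2$. □

Let $W$ be a standard Brownian motion indexed by $I$, with $W(\underline M)=0$. It serves as a random utility function and has no connection with the noise of the MDP.

**Lemma 3.3** *For every $u_0\in C(I)$, the function $u_0+W$ almost surely satisfies* (a).

**Proof:** Fix $N$ and $\delta,\rho>0$. Taking Wiener integrals along an orthonormal basis of $V$, decompose
$$W=W_0+\xi+W_1 .$$
The three terms are independent and centered, and $W_0$ and $\xi$ are standard Gaussian vectors in $V_0$ and $\mathsf QV$. Put $w=u_0+W_1$. Adding a member of $V_0$ only shifts the multipliers, so $U(u_0+W)=U(w+\xi)$.

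By conditional Jensen's inequality, $E\|\xi\|$ and $E\|W_1\|$ are at most $E\|W\|$. Thus
$$P(\|w\|>\rho\ \text{ or }\ \|\xi\|>\rho)\le C_0/\rho,\qquad C_0=\|u_0\|+2E\|W\|.\tag{8}$$

Fix $w$ with $\|w\|\le\rho$, and consider the Borel set
$$\mathcal B=\{c+\xi\in V_0\oplus\mathsf QV\mid\|\xi\|\le\rho,\ c\in R_\delta\setminus U(w+\xi)\}.$$
Put $Z=\Theta^{-1}(\mathcal B)$. We have $\Theta(Z)=\mathcal B$. Indeed, given $c+\xi\in\mathcal B$, choose a multiplier $\lambda$ of $c$ for $w+\xi$, and $F\in K[w+\xi+\lambda\cdot f]$ with $\mathbf f(F)=c$. By (5), $\Theta$ maps $\xi+\lambda\cdot f+\hat F$ to $c+\xi$.

Now let $z\in Z$, and write $x(z)=\xi+\lambda\cdot f$ and $y(z)=\hat F$. By (5), the set $\mathsf P\,\partial v(x(z))=R_{w+\xi}(\lambda)$ contains the point $\mathsf Py(z)$ of $R_\delta\setminus U(w+\xi)$. It is therefore not a cell, and Lemma 3.2 applies. Moreover, $|\lambda|\le4\rho/\delta$ by (3), and
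$$(x(z),y(z))=\langle x(z),F\rangle\le\|x(z)\|\le\rho+\sqrt L\,|\lambda| .$$
It follows that
$$|z|^2=|\xi|^2+|\lambda|^2+2(x(z),y(z))+|y(z)|^2\le|\xi|^2+C_1,$$
where $C_1$ depends only on $L,\rho,\delta$.

Let $\phi_d$ denote the standard Gaussian density in dimension $d$. We have shown that $\phi_{d-k}(\mathsf Q\Theta(z))\le C_2\phi_d(z)$ on $Z$, with $C_2=(2\pi)^{k/2}e^{C_1/2}$. By the area formula and Lemma 3.2,
$$\int_{\mathcal B}\phi_{d-k}(\xi)\,dc\,d\xi\le\int_Z\phi_{d-k}(\mathsf Q\Theta(z))\,|\det\Theta'(z)|\,dz\le C_2\eta_N .$$
Integrating over $w$ and using (8), we obtain
$$E\,\mathrm{vol}\big(R_\delta\setminus U(u_0+W)\big)\le C_2\eta_N+\mathrm{vol}(R)\,C_0/\rho .$$

Neither $C_0$ nor $C_2$ depends on $N$. Let $N\to\infty$, then $\rho\to\infty$, and finally $\delta\to0$. Since the boundary of $R$ is a null set, the lemma follows. □

**Lemma 3.4** *There is a $G_\delta$ set $\mathcal U\subset C(I)$ whose members satisfy* (b), *and which almost surely contains $u_0+W$ for each $u_0\in C(I)$.*

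**Proof:** Let $\mathcal U$ consist of those $u$ for which (2) has a unique solution for every $c\in R\cap\mathbb Q^k$. Fix such a $c$ and a function $g(s)=(s-\underline M)^p$ with an integer $p\ge1$. The oscillation of $\langle g,\cdot\rangle$ on the solution set of (2) is upper semicontinuous in $u$, so it vanishes on a $G_\delta$ set.

This oscillation vanishes at $u+tg$ whenever the convex function $t\mapsto\psi_{u+tg}(c)$ is differentiable at $t$, hence for all but countably many $t$. Splitting off the independent Gaussian component of $W$ along $g$, we see that it vanishes almost surely at $u_0+W$. Moments determine measures on $I$. Intersecting over $c$ and $p$ therefore shows that $\mathcal U$ is a $G_\delta$ set of full measure.

Let $u\in\mathcal U$, and let $G=K[u+\lambda\cdot f]$ project onto a cell. Choose a rational interior point $c$ of the cell. Suppose that distinct $F_1,F_2\in G$ have the same image $c'$. We can write $c=\theta c'+(1-\theta)\mathbf f(F_3)$ with $F_3\in G$ and $0<\theta<1$. Then $\theta F_1+(1-\theta)F_3$ and $\theta F_2+(1-\theta)F_3$ are distinct solutions of (2), a contradiction. □

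We can now prove the main result.

**Theorem 3.1** *Let $K$ be a closed face of $\Phi$, and let $f_1,\dots,f_k$ be Lipschitz functions such that $R=\mathbf f(K)$ has nonempty interior.*

(i) *If $u$ is regular, its cells are at most countably many polytopes with disjoint interiors, and they cover almost all of $R$. Each is the one-to-one image of a $k$-dimensional face of $K$, and $\psi_u$ is affine on each.*

(ii) *If $u$ is regular, then for almost every $c\in R$ problem (2) has a unique solution. This solution is a convex combination of $k+1$ members of $\Phi_D$ and of no fewer.*

(iii) *For every $u_0\in C(I)$ and $\varepsilon>0$, the function $u_0+\varepsilon W$ is almost surely regular.*

(iv) *The regular functions form a residual subset of $C(I)$.*

**Proof:** (i) By (b), the face $G=K[u+\lambda\cdot f]$ over a cell has dimension $k$, so it is a polytope by Theorem 2.1. On the cell, $\psi_u$ is affine with gradient $-\lambda$. Cells with different $\lambda$ therefore have disjoint interiors, and there are at most countably many.

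(ii) Each $G\cap\Phi_D$ is finite by Theorem 2.1. Hence almost every $c\in R$ has the following property:

($*$) $c$ is interior to a cell $\mathbf f(G)$ and is not a convex combination of $k$ points of $\mathbf f(G\cap\Phi_D)$.

For such $c$, the solution is unique by (b), and it is a convex combination of $k+1$ vertices of $G$. In any representation by members of $\Phi_D$, the members with positive weight lie in the face $G$. By ($*$), there are at least $k+1$ of them.

(iii) Regularity is preserved under multiplication by a positive constant. Apply Lemmas 3.3 and 3.4 to $u_0/\varepsilon$.

(iv) Let $u$ be regular, and let $c$ satisfy ($*$) with $G=K[u+\lambda\cdot f]$. We claim that $c\in U(u')$ for all $u'$ near $u$.

Suppose instead that $u_j\to u$ and $c\notin U(u_j)$. Choose multipliers $\lambda_j$ of $c$ for $u_j$. They are bounded by (3), and each limit point is a multiplier for $u$. Since $\psi_u$ is affine near $c$, we get $\lambda_j\to\lambda$.

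Each extreme point of $R_{u_j}(\lambda_j)$ is the image of an extreme point of $K[u_j+\lambda_j\cdot f]$. Hence there are $F_{j,0},\dots,F_{j,k}$ in $K[u_j+\lambda_j\cdot f]\cap\Phi_D$ whose images contain $c$ in their convex hull. Along a subsequence they converge to $F_0,\dots,F_k\in G\cap\Phi_D$.

By ($*$) and Carathéodory's theorem, the points $\mathbf f(F_0),\dots,\mathbf f(F_k)$ are affinely independent. The same is then true of $\mathbf f(F_{j,0}),\dots,\mathbf f(F_{j,k})$ for large $j$ in the subsequence. Thus $R_{u_j}(\lambda_j)$ is a cell containing $c$, a contradiction.

By the claim and Fatou's lemma, $\mathrm{vol}(R\setminus U(u'))\to0$ as $u'\to u$. For each $p\ge1$, the interior of $\{u'\mid\mathrm{vol}(R\setminus U(u'))<1/p\}$ therefore contains all regular functions, and these are dense by (iii). So (a) holds on a residual set. The $G_\delta$ set $\mathcal U$ is also dense, since it almost surely contains $u_0+\varepsilon W$ for every $u_0$ and $\varepsilon>0$. This proves (iv). □

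## 4 Further Results

For $m\ge1$, let $\Phi_m$ be the compact set of convex combinations of at most $m$ members of $\Phi_D$. Thus $\Phi_1=\Phi_D$.

**Theorem 4.1** *Let $K$ be a closed face of $\Phi$, and let $m\ge1$ be an integer.*

(i) *If $m\le\dim K$, then $K[u]$ is a polytope of dimension exactly $m$ for some $u\in C(I)$.*

(ii) *If $m\le\dim K$, then $K\cap\Phi_m$ is nowhere dense in $K$. If $m>\dim K$, then $K\subset\Phi_m$.*

**Proof:** Take a basis $f_1,\dots,f_k$ of the polynomials of degree at most $p$, modulo those whose integral is constant on $K$. Then $\mathbf f(K)$ has nonempty interior. Moments determine measures on $I$, so $k\ge m$ for large $p$ if $m\le\dim K$. Theorem 3.1, applied to $f_1,\dots,f_m$, gives (i).

Let $m\le\dim K$, and let $O$ be a nonempty relatively open subset of $K$. Moments generate the weak topology. Hence, for large $p$, we have $k\ge m$ and $O\supset K\cap\mathbf f^{-1}(O')$ for some open set $O'$ meeting $R$. The set $O'\cap R$ has positive volume. By Theorem 3.1(ii) and (iii), $O$ contains a distribution outside $\Phi_k$, and hence outside $\Phi_m$. Since $\Phi_m$ is closed, $K\cap\Phi_m$ is nowhere dense in $K$.

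The last assertion follows from Theorem 2.1 and Carathéodory's theorem. □

In particular, the extreme points of a closed face with more than one point are nowhere dense in it. So no closed face of $\Phi$ is the Poulsen simplex.

**Corollary 4.1** *The following are equivalent: $\Phi_D$ is convex; $\Phi_D=\Phi$; all policies have the same reward distribution. If these fail, there are a policy $\pi$, levels $\gamma_1,\dots,\gamma_p\in(0,1)$ and $\delta>0$ such that*
$$\max_{j\le p}\big|\mathrm{CVaR}_{\gamma_j}(\tilde\varphi_\pi)-\mathrm{CVaR}_{\gamma_j}(\tilde\varphi_{\pi'})\big|\ge\delta\quad\text{for all }\pi'\in\Pi_D .$$

**Proof:** If $\Phi_D$ is convex, then $\Phi_D=\Phi$ by the Krein–Milman theorem. This forces $\dim\Phi=0$, by Theorem 4.1(ii) with $m=1$. The converse implications are immediate.

If the conditions fail, choose $\pi$ with $F_\pi\notin\Phi_D$. The values of CVaR at all levels determine the distribution, so every $\pi'\in\Pi_D$ differs from $\pi$ at some level. Continuity and the compactness of $\Pi_D$ give finitely many levels and a uniform gap. □

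Corollary 4.1 cannot be explained by $\Phi_D$ being totally disconnected or of small dimension. Also, although edges always exist when $\Phi$ has more than one point, a given extreme point need not lie on one. A single family of models shows both facts.

**Theorem 4.2** *For every integer $m\ge3$ there is a finite MDP with $\beta=1/2$ and two actions, in which $\Phi$ is infinite-dimensional and some $F^0\in\Phi_D$ has the following properties.*

(i) *$\frac2mF^0+\left(1-\frac2m\right)\Phi\subset\Phi_D$.*

(ii) *$F^0$ minimizes CVaR at every level, and $\{F^0\}$ is the only finite-dimensional face containing $F^0$.*

**Proof:** Let $A=\{0,1\}$. The states are the pairs $(b,j)$ with $b\in\{0,1,*\}$ and $1\le j\le m$, together with two absorbing states $\bar0,\bar1$. Let $\nu$ be uniform on the pairs.

- In $(b,j)$ with $b\ne*$, the reward is $-b/2$ and the next state has distribution $\nu$.
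- In $(*,j)$, action $a$ gives reward $-a/2$ and leads to $\bar a$.
- In $\bar a$, the reward is $-a/2$.

The digits seen before the symbol $*$ form a binary word $w=b_0\dots b_{n-1}$, possibly empty, which occurs with probability $3^{-n-1}$. The total loss is $s_w+a2^{-n}$, where $s_w=\sum_{t<n}b_t2^{-t-1}$. Put $B_w=[s_w,s_w+2^{-n})$. If $t_w$ is the conditional probability of action $1$ given $w$, the distribution function is
$$F^t=F^0-\sum_w3^{-|w|-1}t_w1_{B_w},\tag{9}$$
where $F^0$ corresponds to always choosing action $0$.

Every family $t_w\in[0,1]$ is attainable, so $\Phi$ is infinite-dimensional. By looking at the current $j$, a deterministic policy attains any family with all $t_w\in\{0,1/m,\dots,1\}$.

(i) Suppose that $0\le t_w\le1-2/m$ for all $w$. Let $w^-$ be $w$ with its last digit removed. Define recursively
$$\theta_w=\frac{\lfloor m(t_w+3\epsilon_{w^-})\rfloor}m,\qquad\epsilon_w=t_w+3\epsilon_{w^-}-\theta_w,$$
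with $\epsilon_{w^-}=0$ when $w$ is empty. By induction, $0\le\epsilon_w<1/m$ and $\theta_w\in\{0,1/m,\dots,1\}$.

For $s\in[0,1)$, let $w_n$ be the word of length $n$ with $s\in B_{w_n}$. Then
$$\sum_{n=0}^p3^{-n-1}(t_{w_n}-\theta_{w_n})=3^{-p-1}\epsilon_{w_p}\to0\quad(p\to\infty).$$
By (9), $F^t=F^\theta\in\Phi_D$.

(ii) We have $F^0\ge F$ pointwise for all $F\in\Phi$. Hence $F^0$ is extreme and minimizes CVaR at every level.

Let a face $G$ contain $F^0$ and some $F^t$ with $t_w>0$. Let $t'$ retain only the $w$-coordinate of $t$. Since $F^0+F^t=F^{t'}+F^{t-t'}$, we have $F^{t'}\in G$. Thus $F^0-\eta1_{B_w}\in G$ for all small $\eta>0$.

As $1_{B_w}=1_{B_{w0}}+1_{B_{w1}}$, this point also has a representation (9) with a positive $w0$-coordinate. Repeating the argument, we find that the span of $G-G$ contains the linearly independent functions $1_{B_w},1_{B_{w0}},1_{B_{w00}},\dots$. So $G$ is infinite-dimensional. □

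## 5 Concluding Remarks

We have shown that the attainable set of a finite discounted MDP has only polytopes as finite-dimensional faces. It has enough of them to tile almost all of every full-dimensional image under finitely many Lipschitz criteria. The admissible criteria include the moments and the functions $(s-b)^+$ from the minimization formula for CVaR. Two restrictions in our results are necessary.

First, not every utility is regular. With one state, two rewards $0$ and $-1/2$, and $\beta=1/2$, the set $\Phi$ consists of all distributions on $[0,1]$. For $f_1(s)=s$ and $u(s)=-s^2$, the solution of (2) is the point mass at $c$. It is attained by a deterministic policy, and there are no cells. In the same model, $\psi_W$ is the concave majorant of Brownian motion on $[0,1]$, which is the classical case [7] of Theorem 3.1.

Second, discounting cannot be replaced by absorption. Suppose that the process waits without reward and reaches a decision state at time $n\ge1$ with probability $2^{-n}$. There the controller takes a reward $0$ or $1$, and the process stops. This is a finite model, and without discounting every distribution on $\{0,1\}$ is attained by a deterministic policy, by binary expansion. By Corollary 4.1, any discount factor $\beta<1$ destroys the equality $\Phi_D=\Phi$.
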